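# A Short Proof of Safelog's Privacy Guarantee for Cleaned Query Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

Safelog (Zhang et al. 2016) obtains pure differential privacy for query logs by mixing the real queries with a random pool before applying a noisy threshold. We give a short, self-contained proof of its main theorem. The key observation is that the pool acts exactly as if every absent query had the fictitious count $b\ln p_g$, where $b$ is the noise scale and $p_g$ is the probability of entering the pool. The whole release is then a function of one vector with Laplace noise added. As in the original analysis, neighboring logs are compared after cleaning, pool membership is secret and independent across queries, and the URLs to be reported are fixed in advance. Our bound holds for every threshold $K\ge0$, is never larger than the published one, and cannot be improved in general when $K\ge1$. It extends to raw logs if Safelog's initial frequency filter is omitted. With that filter, on an infinite query domain, we show that no finite privacy bound holds for raw logs.

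## Introduction

A search log cannot be published with pure differential privacy if every published query must come from the log, since a query typed by one person could then reveal that person's presence. Zhang, Yang, Singh, and Xiong (2016) address this with a *query pool*, which gives every possible query some chance of being published. Their main theorem bounds the privacy loss of releasing the selected queries together with noisy query, click, and transition counts.

Their proof first treats a single added query. It distinguishes whether that query was already in the log and whether it is released, and it handles the two directions of the privacy inequality separately. It then iterates over a user's queries. One of the cases, and the analysis of the released counts, rest on Lemmas 2–5 of Korolova et al. (2009).

These steps can all be avoided. The tail of the Laplace distribution is exponential, so multiplying a tail probability by $p_g$ has the same effect as lowering the count by $b\ln(1/p_g)$. After this substitution the pool disappears, and it remains only to add up how far one user can move a vector.

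This paper makes three contributions. (1) We prove the Safelog bound for the complete release from a cleaned log, under the conventions listed in the abstract. The proof consists of one identity, one sum, and the triangle inequality. It uses no composition theorem, no group privacy, and no lemma from either earlier paper. (2) The same proof removes one of the two terms in the published maximum, and for $K\ge1$ the resulting bound is attained. (3) We show why the theorem must be read as a statement about cleaned logs, as its original proof reads it: the frequency filter makes the raw-log reading false.

## Related Work

Korolova et al. (2009) and Götz et al. (2012) independently proposed capping each user's contribution and releasing the queries whose noisy counts pass a threshold. Their guarantees have $\delta>0$. Götz et al. also showed that pure differential privacy forces poor accuracy on very large domains. Zhang et al. (2016) added the query pool, and theirs is the closest work to ours. The algorithm and Theorem 1 below are due to them.

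The last step of our proof is the standard analysis of the Laplace mechanism (Dwork et al. 2006). It is also well known that thresholding a noisy histogram over a whole domain is post-processing, which covers the case $p_g=1$. Cormode et al. (2012) simulate such a histogram efficiently by directly sampling the empty cells that pass the threshold. Balcer and Vadhan (2019) and Kerschbaum, Lee, and Wu (2025) develop related sparse histograms with pure privacy. What we add is the reduction of $p_g<1$ to the Laplace mechanism through a fictitious count, which we have not found in earlier work.

Data-dependent preprocessing is known to endanger privacy guarantees (Debenedetti et al. 2023; Hu, Sanyal, and Schölkopf 2024). Götz et al. note in particular that deleting rare items leaks information. Our counterexample is an instance of this phenomenon.

## Background & Preliminaries

Let $D$ be a finite or countably infinite domain of queries. A user's *record* consists of a finite sequence of queries and a finite sequence of clicks, each click being a query–URL pair. A *log* is a finite collection of records. Two logs are *neighbors* if one is obtained from the other by adding one record. Given integers $q_f\ge1$ and $c_f\ge0$, a log is *capped* if each record has at most $q_f$ queries and $c_f$ clicks.

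For a given log, $M(q)$ counts the occurrences of the query $q$, $C(q,u)$ counts the clicks on the URL $u$ for $q$, and $T(q,q')$ counts the times that $q'$ immediately follows $q$ within a record.

**Definition.** A mechanism $A$ is *$\epsilon$-differentially private* on a class of logs if, for all neighbors $Q_1,Q_2$ in the class and all measurable sets $S$ of outputs,

$$P[A(Q_1)\in S]\le e^{\epsilon}\,P[A(Q_2)\in S].$$

We write $Lap(b)$ for a fresh random variable with density $e^{-|z|/b}/(2b)$. It has the law of $b\cdot Lap(1)$, and

$$P[Lap(1)>t]=\tfrac12e^{-t}\qquad(t\ge0).\tag{1}$$

## The Query Log Anonymization Algorithm

Safelog has a filtering parameter $\tau$, a threshold $K$, and positive noise scales $b,b_q,b_c,b_t$. It proceeds as follows.

1. Delete all queries whose total frequency is below $\tau$.
2. Keep each user's first $q_f$ queries and first $c_f$ clicks. Call the result $Q_{clean}$. All counts below refer to this log.
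3. Draw a pool $Q_p\subseteq D$, and let $Q^+=\{q:M(q)\ge1\}\cup Q_p$.
4. Select each $q\in Q^+$ for which $M(q)+Lap(b)>K$.
5. For each selected $q$, publish $q$, the value $M(q)+Lap(b_q)$, and the values $C(q,u)+Lap(b_c)$ for $u\in L(q)$.
6. For each ordered pair of selected queries, publish $T(q,q')+Lap(b_t)$.

We call Steps 1–2 *cleaning* and write $B$ for the release in Steps 3–6. Every cleaned log is capped.

Here $L(q)$ is a countable set of URLs that does not depend on the log, such as the top-ranked results for $q$. Zhang et al. inherit this convention from the click analysis of Korolova et al. If only clicked URLs were listed, a URL clicked by a single user could expose that user.

### Query Pool Generation

Each $q\in D$ enters $Q_p$ with probability $p_g\in(0,1]$, independently of the other queries, the log, and the noise. The pool is not published. This is the model of the original proof, which uses independence to factor probabilities in its Equation 6. It is an idealization, since the pool is almost surely infinite when $D$ is. We make no claim about particular pools built from text corpora.

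## Proof of Differential Privacy

The original proof assumes $K\ge1$ and compares logs whose counts differ by the contribution of one capped user. With these hypotheses written out, the main theorem reads as follows.

**Theorem 1** (Zhang et al. 2016). *For $K\ge1$, the release $B$ is $\epsilon$-differentially private on capped logs, where*

$$\alpha=\max\left\{\frac{e^{1/b}}{p_g},\;1+\frac1{2e^{(K-1)/b}-1}\right\},\qquad \epsilon=q_f\ln\alpha+\frac{q_f}{b_q}+\frac{c_f}{b_c}+\frac{q_f-1}{b_t}.$$

Since $\alpha\ge e^{1/b}/p_g$, Theorem 1 follows from the next statement.

**Theorem 2.** *For $K\ge0$, the release $B$ is $\epsilon^*$-differentially private on capped logs, where*

$$\epsilon^*=q_f\left(\frac1b+\ln\frac1{p_g}\right)+\frac{q_f}{b_q}+\frac{c_f}{b_c}+\frac{q_f-1}{b_t}.$$

### Proof of Theorem 2

*Proof.* For a capped log $Q$, let $x(Q)$ be the vector with the four blocks of coordinates

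$$s(q)=\frac{M(q)}b+\mathbf 1[M(q)=0]\ln p_g,\qquad \frac{M(q)}{b_q},\qquad\frac{C(q,u)}{b_c},\qquad\frac{T(q,q')}{b_t},$$

where $q,q'\in D$ and $u\in L(q)$. Let $Z$ have independent $Lap(1)$ coordinates with the same indices.

**1) The release is a function of $x(Q)+Z$.** Given a vector, let $\Phi$ select the queries whose first-block coordinates exceed $K/b$. It publishes these queries and their coordinates in the other three blocks, multiplied by $b_q$, $b_c$, and $b_t$ respectively. A transition coordinate is published when both of its queries are selected. The map $\Phi$ does not depend on $Q$.

We claim that $B(Q)$ and $\Phi(x(Q)+Z)$ have the same law. In both, the selection decisions are independent of each other and of the noise on the published counts, and that noise has the same law. So it suffices to compare the probability of selecting a given $q$. If $M(q)\ge1$, the two tests are the same up to scaling by $b$. If $M(q)=0$, then $B$ needs $q$ both to enter the pool and to pass the threshold. By (1), this has probability

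$$p_g\cdot\tfrac12e^{-K/b}=\tfrac12e^{-(K/b-\ln p_g)}=P[\ln p_g+Lap(1)>K/b],\tag{2}$$

which is the probability that $\Phi$ selects $q$.

**2) One user moves $x$ by at most $\epsilon^*$.** A capped record contributes at most $q_f$ queries, $c_f$ clicks, and $q_f-1$ transitions. It therefore changes at most $q_f$ of the indicators $\mathbf 1[M(q)=0]$. For capped neighbors, the vectors $x=x(Q_1)$ and $x'=x(Q_2)$ thus differ on a finite set $I$ of coordinates, and

$$\|x-x'\|_1\le\frac{q_f}b+q_f\ln\frac1{p_g}+\frac{q_f}{b_q}+\frac{c_f}{b_c}+\frac{q_f-1}{b_t}=\epsilon^*.$$

**3) The noise hides this move.** Condition on the noise outside $I$, where $x+Z$ and $x'+Z$ agree. By the triangle inequality, the densities of the remaining coordinates satisfy

$$\prod_{i\in I}\tfrac12e^{-|y_i-x_i|}\le e^{\epsilon^*}\prod_{i\in I}\tfrac12e^{-|y_i-x_i'|}\qquad\text{for all }y\in\mathbb R^I.$$

Integrate over the $y$ for which the output of $\Phi$ lies in $S$, and then average over the noise outside $I$. This gives $P[B(Q_1)\in S]\le e^{\epsilon^*}P[B(Q_2)\in S]$. ∎

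Keeping only the first block of $x$ shows that selection alone has privacy loss at most $q_f\ln(e^{1/b}/p_g)$, which implies Theorem 2 of Zhang et al. Any further thresholding of the noisy counts can be absorbed into $\Phi$.

## Privacy Analysis

The proof of the main theorem is now complete. This section shows that the bound is exact and explains when it applies to raw logs.

### Tightness of the Bound

**Proposition 3.** *Suppose that $K\ge1$ and that $D$ contains $q_f$ distinct queries, one of which has $L(q)\ne\emptyset$. Then $B$ is not $\epsilon$-differentially private on capped logs for any $\epsilon<\epsilon^*$.*

*Proof.* Let $Q_1$ be empty. Let $Q_2$ have one user, who issues those $q_f$ queries once each and makes $c_f$ clicks on one listed query–URL pair for one of them. In the notation above, $x_i'>x_i$ for all $i\in I$, and $\sum_{i\in I}(x_i'-x_i)=\epsilon^*$.

Consider the event that all $q_f$ queries are selected and that each published count indexed by $I$ exceeds its true value in $Q_2$. This event asks each noisy coordinate $i\in I$ to exceed a level $t_i\ge x_i'$. For the first block, that inequality is $K/b\ge1/b$. By (1), the event has probability $\prod_{i\in I}\frac12e^{x_i-t_i}$ under $Q_1$ and $\prod_{i\in I}\frac12e^{x_i'-t_i}$ under $Q_2$. The ratio is $e^{\epsilon^*}$. ∎

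The exact privacy loss is thus independent of $K\ge1$ and strictly decreasing in $b$. The turning points that Zhang et al. observe when plotting $\epsilon$ against $b$ come from the second term of $\alpha$, which is unnecessary. For example, with $K=b=q_f=10$ and $p_g=1$, selection costs exactly $1$, whereas $q_f\ln\alpha\approx2.27$.

### The Frequency Filter

Suppose that Step 1 is omitted, or is replaced by deleting a fixed list of queries. Cleaning then acts on each record separately and maps neighbors to neighbors. Theorems 1 and 2 therefore hold for the entire algorithm on raw logs.

Zhang et al. state their theorem for the entire algorithm and use $\tau=5$, but their proof does not account for Step 1. No proof can do so.

**Proposition 4.** *If $D$ is infinite and $\tau\ge2$ is an integer, then Steps 1–6 are not $\epsilon$-differentially private on raw logs for any finite $\epsilon$.*

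*Proof.* Choose $N$ distinct queries. In $Q_1$, each is issued once by each of $\tau-1$ users who issue nothing else. Form $Q_2$ by adding one user who issues all $N$. Step 1 deletes every query from $Q_1$ and none from $Q_2$. Step 2 leaves the single-query users intact, so all $N$ queries occur in the cleaned version of $Q_2$.

The function $f(m)=P[m+Lap(b)>K]$ is positive and strictly increasing. The probability that all $N$ queries are selected is $(p_gf(0))^N$ under $Q_1$ and at least $f(1)^N$ under $Q_2$. The ratio is at least $(f(1)/f(0))^N$, which is unbounded in $N$. ∎

A filter can be retained by applying it after the cap. For an integer $\tau\ge1$, omit Step 1 and treat counts below $\tau$ as zero in Steps 3–4 only. In the proof of Theorem 2, set $s(q)=\ln p_g$ when $M(q)<\tau$ and $s(q)=M(q)/b$ otherwise. One added occurrence of $q$ changes $s(q)$ by at most $\tau/b+\ln(1/p_g)$, and the rest of the proof is unchanged. For $K\ge0$, this variant is therefore $(\epsilon^*+q_f(\tau-1)/b)$-differentially private on raw logs.

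## Conclusions

Under a Laplace threshold $K\ge0$, a secret pool of independently sampled queries is equivalent to assigning the count $b\ln p_g$ to every absent query. Safelog's release from a cleaned log is therefore a post-processed Laplace mechanism. This proves the published bound and, for $K\ge1$, identifies the exact privacy loss. The guarantee extends to raw logs when cleaning treats each user separately, but not under the original frequency filter.
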